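Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# The Storage Needed to Calculate the Cone of Directions of Constancy from Gradients along Rays

**Abstract.** A differentiable, faithfully convex function of $n$ variables is given by an oracle which, for each direction, returns the gradient at an undisclosed point of the corresponding ray. We show that, for deterministic semialgebraic programs making at most $T\ge n+1$ calls, the least storage that suffices to find the cone of directions of constancy is of order $n+n^2/\log(2T/n)$ real numbers. The lower bound holds even for convex polynomials of unrestricted degree. The upper bound also holds for the ordinary gradient oracle.

**Key Words.** Cone of directions of constancy, faithfully convex functions, storage, oracle complexity.

## 1. Introduction

Let $f:R^n\to R$, $n\ge2$, be differentiable and *faithfully convex*: it is convex, and it is affine on every line that contains a segment on which it is affine (Ref. 2). The directions $d$ for which $f$ is constant on some segment $[x,x+\bar\alpha d]$, $\bar\alpha>0$, form a subspace $D_f$ that does not depend on $x$. This is the *cone of directions of constancy*.

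Wolkowicz (Ref. 1) calculates $D_f$ from finitely many gradients. His algorithm carries a matrix whose columns span the directions not yet excluded, and so it stores on the order of $n^2$ numbers. Since a gradient can always be evaluated again, one may ask how much of this storage is necessary.

The algorithm of Ref. 1, like the definition of $D_f$, is indifferent to step lengths: it stays correct if each evaluation point is replaced by an unknown positive multiple of itself. We answer the question for algorithms with this property. A *ray oracle* for $f$ is a map

$$O(d)=\nabla f(\alpha(d)d),$$

where $\alpha:R^n\to(0,\infty)$ is an arbitrary fixed function that is not disclosed. Gradients are row vectors. The choice $\alpha\equiv1$ gives the ordinary gradient oracle.

A *program* has finitely many control states and $M$ real registers, initially zero. In each nonterminal state, it submits a direction that is a semialgebraic function of the registers. The next state, the new register contents, and any output are semialgebraic functions of the registers and the reply. Output cannot be read back. Thus arithmetic, comparisons, and extraction of roots are free, but several real numbers cannot be packed into the digits of one.

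Let $M(n,T)$ be the least $M$ for which some program writes a basis of $D_f$ and stops within $T$ calls, for every $f$ and every ray oracle. For $T\ge n+1$, we prove that

$$\frac{n^2}{40000\,\Lambda}\le M(n,T)\le\frac{78\,n^2}{\Lambda},\qquad \Lambda=\min\{n,\ \log_2(2T/n)\}. \tag{1}$$

With $O(n)$ calls, quadratic storage is therefore necessary. With $n^k$ calls, $k>1$ fixed, a factor of order $\log n$ can be saved, and no more. With $n^{2-\delta}$ registers, $0<\delta<1$ fixed, the optimal number of calls is $2^{\Theta(n^\delta)}$.

The lower bound uses the freedom in $\alpha$, and we do not know whether it persists for a single function when $\alpha\equiv1$. Example 3.2 gives a version for intersections of cones in which all evaluation points are exact.

The closest earlier work concerns convex minimization and feasibility to accuracy $\epsilon$, with storage counted in bits, following a question of Woodworth and Srebro (Ref. 3). Lower bounds are given in Refs. 4–7. In particular, Yu and Blanchard (Ref. 7) show that, at high accuracy and against adaptive oracles, $O(n\log(1/\epsilon))$ bits force $(n\log(1/\epsilon))^{\tilde\Omega(n^{1/8})}$ calls. Blanchard, Zhang, and Jaillet (Ref. 8) use $O((n^2/p)\log(1/\epsilon))$ bits and $O((C(n/p)\log(1/\epsilon))^p)$ calls, for $1\le p\le n$. Quadratic storage is also known to be necessary for finding a vector orthogonal to a stream of vectors (Ref. 9). These models differ from ours, and their results neither imply (1) nor follow from it. In contrast with the bounds of Refs. 7 and 8, the two sides of (1) agree to a constant factor over the whole range.

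We borrow the recursion on blocks of variables from Ref. 8. From Refs. 4 and 6 we borrow the idea of an oracle that discloses a new vector only to queries orthogonal to earlier ones. The new ingredients are the recursion of Section 2, whose cost per block is a constant factor, and Lemmas 3.3 and 3.4, which add up the storage used at all depths at one instant.

## 2. Algorithm

We first reduce the problem to a triangular factorization. Put

$$c(d)=O(d)-O(0)+(O(0)d)\,O(0).$$

**Lemma 2.1.** The vector $c(d)$ annihilates $D_f$. Moreover, $c(d)d=0$ if and only if $d\in D_f$.

**Proof.** Every gradient of $f$ annihilates $D_f$. For the convex function $\varphi(s)=f(sd)$, we have

$$c(d)d=[\varphi'(\alpha(d))-\varphi'(0)]+\varphi'(0)^2 .$$

Both terms are nonnegative, and both vanish exactly when $\varphi$ is constant on $[0,\alpha(d)]$. $\square$

Let $e_1,\dots,e_n$ be the unit vectors. Define columns $x_j$ and rows $g_j$, $j=1,\dots,n$, by induction. Let $x_j$ be the vector in $e_j+\operatorname{span}(e_1,\dots,e_{j-1})$ annihilated by $g_1,\dots,g_{j-1}$. If $c(x_j)x_j\ne0$, put $g_j=c(x_j)$. Otherwise put $g_j=e_j^{\mathsf T}$ and call $x_j$ *flat*.

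In both cases $g_jx_j\neq0$, so $(g_kx_l)_{k,l\le j}$ is triangular and nonsingular. Hence $g_1,\dots,g_j$ are linearly independent on $\operatorname{span}(e_1,\dots,e_j)$, and $x_{j+1}$ exists and is unique.

**Lemma 2.2.** The flat vectors form a basis of $D_f$.

**Proof.** If there are $s$ of them, they are $s$ independent vectors of $D_f$. The other $n-s$ indices give independent rows $g_j$ that annihilate $D_f$. $\square$

The algorithm produces the $x_j$ without keeping all of the $g_j$. Fix $p$ with $1\le p\le n$, and split $1,\dots,n$ into $p$ consecutive nonempty blocks of size at most $b=\lceil n/p\rceil$. Let $E_i$ have the columns $e_j$, and $G_i$ the rows $g_j$, for $j$ in block $i$.

For $z\in R^n$, let $P_iz$ be the unique vector that agrees with $z$ outside blocks $1,\dots,i$ and is annihilated by $G_1,\dots,G_i$. Put $P_0=I$ and $U_i=E_i^{\mathsf T}P_i$. Say that a matrix $Z$ with $n$ rows lies *beyond block $i$* if its rows in blocks $1,\dots,i$ vanish. For such $Z$,

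$$P_iZ=P_{i-1}(Z+E_iU_iZ), \tag{2}$$

because the two sides agree outside blocks $1,\dots,i-1$ and are annihilated by $G_1,\dots,G_{i-1}$. Multiplication by $G_i$ gives

$$U_iZ=-(G_iP_{i-1}E_i)^{-1}G_iP_{i-1}Z. \tag{3}$$

The inverse exists: if $G_iP_{i-1}E_iu=0$, then $P_{i-1}E_iu$ is supported in blocks $1,\dots,i$ and annihilated by $G_1,\dots,G_i$, so it is zero and $u=0$.

The procedure below returns $U_iZ$ whenever $Z$ lies beyond block $i$ and has at most $b$ columns. The argument $Z$ is never copied. It is zero, or some $E_m$, or the matrix $Y$ of a call still in progress.

**Procedure** $\mathrm{Solve}(i,Z)$

*Step 1.* Set $Y=E_i$. For $l=i-1,\dots,1$, replace $Y$ by $Y+E_l\,\mathrm{Solve}(l,Y)$.

*Step 2.* Index the columns of $Y$ by block $i$, and take each $j$ of this block in increasing order. Find the combination of the columns of index at most $j$ that has coefficient $1$ on column $j$ and is annihilated by the earlier rows $g_k$ of the block. This is $x_j$. Obtain $g_j$ by one call to the oracle. Of the rows $g_j$, retain only the matrices

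$$B(W)=G_iW,\qquad W=E_1,\dots,E_i,Z.$$

When the block is finished, erase $Y$.

*Step 3.* For $l=1,\dots,i-1$, make the replacements

$$B(W)\leftarrow B(W)+B(E_l)\,\mathrm{Solve}(l,W),\qquad W=E_{l+1},\dots,E_i,Z,$$

and then erase $B(E_l)$.

*Step 4.* Return $-B(E_i)^{-1}B(Z)$.

**Algorithm**

*Initialization.* Obtain and store $O(0)$.

*$i$th stage, $1\le i\le p$.* Run $\mathrm{Solve}(i,0)$, and write the flat vectors met in Step 2 of this outermost call.

**Theorem 2.1.** For every differentiable, faithfully convex $f$ and every ray oracle, the algorithm writes a basis of $D_f$. It uses at most $n+3pb^2$ registers and at most $1+b(5^p-1)/4$ oracle calls. Consequently, the upper bound in (1) holds for all $T\ge n+1$.

**Proof.** We verify the procedure by induction on $i$. By (2), just before the call with index $l$ in Step 1, the matrix $Y$ lies beyond block $l$ and $P_lY=P_{i-1}E_i$. So Step 1 ends with $Y=P_{i-1}E_i$.

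For $j$ in block $i$, we have $x_j=P_{i-1}x_j=YE_i^{\mathsf T}x_j$. Thus the combination sought in Step 2 exists, and it equals $x_j$ by the uniqueness of $x_j$. Finding it requires only the entries of the $g_k$ in blocks $1,\dots,i$, and these are retained. Since $O$ is a fixed map, each recomputation gives the same $g_j$.

By (2) again, pass $l$ of Step 3 changes $B(W)$ from $G_iP_{l-1}W$ to $G_iP_lW$. Hence Step 4 returns $U_iZ$, by (3). Lemma 2.2 shows that the output is a basis.

Next, let $S_i$ be the storage used by $\mathrm{Solve}(i,\cdot)$ and its descendants, apart from the argument. During a subcall with index $l$, the caller holds at most $(i-l)b^2$ numbers in Step 1 and at most $(i-l+2)b^2$ in Step 3. Step 2 uses at most $(2i+1)b^2$. Therefore,

$$S_i\le\max\Big\{(2i+1)b^2,\ \max_{l<i}\big[(i-l+2)b^2+S_l\big]\Big\},$$

and induction gives $S_i\le3ib^2$. The vector $O(0)$ takes $n$ more registers. The control state consists of $O(p)$ loop indices.

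The number $T_i$ of oracle calls made by $\mathrm{Solve}(i,\cdot)$ satisfies

$$T_i\le b+\sum_{l<i}(i-l+2)T_l .$$

Here $T_1\le b$, $T_2\le4b$, and $\sum_{m\ge1}(m+2)5^{-m}=13/16$. Induction gives $T_i\le5^{i-1}b$, and summation gives the stated count.

Finally, given $T$, let $p$ be the largest integer in $[1,n]$ with $5^pn\le T$, or $p=1$ if there is none. The number of calls is $n+1$ if $p=1$, and at most $5^pn\le T$ otherwise. Either $p=n$ or $T<5^{p+1}n$, and in both cases $\Lambda\le6p$. As $b\le2n/p$, the storage is at most $13n^2/p\le78n^2/\Lambda$. $\square$

## 3. Lower Bound

We begin with an interpolation lemma. The device of convexifying by a radial polynomial is classical (Ref. 11).

**Lemma 3.1.** Let $y^0,\dots,y^N\in R^m$, and let $\ell_0,\dots,\ell_N$ be affine functions such that

$$\ell_k(y^k)>\ell_l(y^k)\qquad\text{whenever } l\ne k. \tag{4}$$

Then some polynomial $h$ with everywhere positive definite Hessian satisfies $\nabla h(y^k)=\nabla\ell_k$ for all $k$.

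**Proof.** The tuples $(\nabla h(y^k))_k$ obtained from such polynomials form a convex set $\mathcal S$.

For small $\delta>0$, the function $\max_k\{\ell_k(y)+\delta|y-y^k|^2\}$ is strongly convex and equals its $k$th term near $y^k$. Convolve it with a smooth, even probability density of small support. This gives a smooth, strongly convex $h_0$ with the required gradients.

Take $r>\max_k|y^k|$. Approximate $h_0$ in the $C^2$ norm on $|y|\le2r$ by a polynomial $q$, closely enough that $\nabla^2q$ is positive definite there. The Hessian of $(|y|^2/(2r^2))^s$ is at least $(s/r^2)(|y|^2/(2r^2))^{s-1}I$. Hence, for all large integers $s$, the polynomial $q+(|y|^2/(2r^2))^s$ has a positive definite Hessian everywhere. The gradient of the added term at each $y^k$ tends to zero as $s\to\infty$. Thus $(\nabla\ell_k)_k$ lies in the closure of $\mathcal S$.

Since (4) survives small changes of the $\ell_k$, this tuple is interior to the closure of $\mathcal S$. A convex set in finite dimension has the same interior as its closure, so the tuple lies in $\mathcal S$. $\square$

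Now fix a program with $M$ registers that decides within $T$ calls whether $D_f=\{0\}$, for every convex polynomial $f$ and every ray oracle. Let $K$ be the field generated by the finitely many coefficients in its description. Choose row vectors $a_1,\dots,a_n$ whose $n^2$ entries are algebraically independent over $K$. In particular, these rows are linearly independent. The *level* of $d\neq0$ is the least $j$ with $a_jd\ne0$.

Run the program, for at most $T$ calls, with the following replies. To $d=0$, reply $0$. To a vector $d$ of level $j$ that was first submitted at call number $\tau$, reply

$$\tau\,\operatorname{sgn}(a_jd)\,a_j .$$

**Lemma 3.2.** Every level $1,\dots,n$ occurs in this run.

**Proof.** Let $J$ be any nonempty set of indices containing the levels that occur, and let $A$ have the rows $a_j$, $j\in J$. We construct a convex polynomial $f$ with $D_f=\ker A$, and a ray oracle for it that gives the above replies.

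Let $d^1,\dots,d^N$ be the distinct nonzero vectors submitted. Write $j_k$ for the level of $d^k$ and $\beta_ka_{j_k}$ for its reply. The $\beta_k$ are distinct nonzero integers. For $\rho>1$, put

$$\alpha_k=\frac{\rho^{j_k}\beta_k}{a_{j_k}d^k}>0,\qquad y^k=\alpha_kAd^k\in R^J,\qquad \ell_k(y)=\beta_ky_{j_k}-\tfrac12\rho^{j_k}\beta_k^2 .$$

Also put $y^0=0$ and $\ell_0=0$. For $k\ge1$, we have $\ell_k(y^k)=\frac12\rho^{j_k}\beta_k^2>0$ and $\ell_k(0)<0$. This gives (4) when one of the indices is $0$. For distinct $k,l\ge1$, there are three cases.

*Case (i):* $j_l=j_k$. Then $\ell_k(y^k)-\ell_l(y^k)=\frac12\rho^{j_k}(\beta_k-\beta_l)^2>0$.

*Case (ii):* $j_l<j_k$. Then coordinate $j_l$ of $y^k$ is zero, so $\ell_l(y^k)<0$.

*Case (iii):* $j_l>j_k$. Since $y^k$ is $\rho^{j_k}$ times a fixed vector, $\ell_l(y^k)<0$ for large $\rho$.

Thus (4) holds for large $\rho$. Take $h$ from Lemma 3.1 and put $f(x)=h(Ax)$. Then

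$$D_f=\ker A,\qquad \nabla f(0)=0,\qquad \nabla f(\alpha_kd^k)=\beta_ka_{j_k}.$$

Set $\alpha(d^k)=\alpha_k$, and $\alpha=1$ elsewhere.

The choice $J=\{1,\dots,n\}$ shows that the run ends with the answer $D_f=\{0\}$. If a level were missing, its deletion from $J$ would give the same run for a function with $D_f\ne\{0\}$. $\square$

List the levels of the nonzero directions submitted, with repetitions and *in reverse order of time*, as a word $u_1\cdots u_L$, where $L\le T$. For $0\le t\le L$, let $w_t(i)$ be the number of distinct letters greater than $i$ that appear in $u_1\cdots u_t$ after the last occurrence of $i$. If $i$ does not occur there, the whole prefix is used.

The sum $\sum_iw_t(i)$ is the number of inversions of a move-to-front list (Ref. 12). We bound it by counting transcendence degrees, a standard method in algebraic complexity (Ref. 10).

**Lemma 3.3.** For every $t$,

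$$\sum_{i=1}^n w_t(i)\le M. \tag{5}$$

**Proof.** If $\psi$ is a semialgebraic function defined over $K$, then $\psi(z)$ is algebraic over $K(z)$. Indeed, the one-point set $\{\psi(z)\}$ is described by sign conditions on polynomials over $K(z)$, and one of the nonzero polynomials involved must vanish there.

Let $t\ge1$. Consider the last $t$ calls at nonzero directions, in their true order, and let $z\in R^M$ be the register contents just before the first of them. Enumerate the levels as $i_1,\dots,i_n$ in the order in which they first appear among these calls, with the absent levels last. Put

$$K_0=K(z),\qquad K_r=K_{r-1}(a_{i_r}).$$

Follow the run from $z$ until level $i_r$ first appears, or to the end if it never does. Before that moment, each reply is zero or an integer multiple of one of $a_{i_1},\dots,a_{i_{r-1}}$. By induction on the calls, all register contents and directions in this stretch are algebraic over $K_{r-1}$.

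Among these directions are $w_t(i_r)$ vectors with distinct levels greater than $i_r$. Vectors with distinct levels are linearly independent, and $a_{i_r}$ annihilates these vectors. So $a_{i_r}$ satisfies $w_t(i_r)$ independent linear equations with coefficients algebraic over $K_{r-1}$, and

$$\operatorname{trdeg}(K_r/K_{r-1})\le n-w_t(i_r).$$

Since $\operatorname{trdeg}(K_0/K)\le M$, summation gives

$$n^2\le\operatorname{trdeg}(K_n/K)\le M+n^2-\sum_iw_t(i).\qquad\square$$

It remains to show that a word satisfying (5) must be long.

**Lemma 3.4.** Suppose that $u_1\cdots u_L$ contains each of the letters $1,\dots,n$ and satisfies (5) for all $t$. If $b\ge1$ and $p\ge0$ are integers with $(22p+1)b\le n$, then

$$L\ge b\,2^{\,p-M/b^2}.$$

**Proof.** Here time means position in the word, and $(s,t]$ denotes the positions $s+1,\dots,t$. Call $i$ *stale* at time $t$ if $w_t(i)\ge b$. A stale letter remains stale until it next occurs. By (5), at most $M/b$ letters are stale at any time.

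For $0\le k\le p$, let $H_k$ consist of the $(2p+1+20k)b$ largest letters. Define the *$k$-marks* as follows. Time $0$ is a $k$-mark. The $k$-mark following $t$ is the least $t'\le L$, if there is one, such that $(t,t']$ contains $b$ distinct letters of $H_k$.

An interval $(s,s']$ containing at least $rb$ distinct letters of $H_k$ contains at least $r$ $k$-marks. For $r=1$, consider the mark following the last $k$-mark not exceeding $s$. For general $r$, cut the interval into $r$ pieces, each with at least $b$ distinct letters of $H_k$. In particular, if $t<t'$ are consecutive $k$-marks and $k<p$, then $(t,t']$ contains a $(k+1)$-mark.

Let $C_k$ be the set of $k$-marks that are followed by at least $2(p-k)+1$ further $k$-marks. Let $\sigma_k(t)$ be the number of letters of $H_k$ that are stale at time $t$, and put

$$Z_k=\sum_{t\in C_k}2^{\sigma_k(t)/b}.$$

All letters of $H_0$ occur, so $0\in C_0$ and $Z_0\ge1$. Let us show that

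$$Z_{k+1}\ge2Z_k,\qquad 0\le k<p. \tag{6}$$

Take $t\in C_k$, and let $t'<t''$ be the next two $k$-marks. Let $F(t)$ be the set of $(k+1)$-marks in $(t,t'']$. After $t''$ there are at least $2(p-k-1)+1$ further $k$-marks, and hence at least as many $(k+1)$-marks. So $F(t)\subset C_{k+1}$. At most $2b$ distinct letters of $H_k$ occur in $(t,t'']$, and therefore

$$\sigma_{k+1}(s)\ge\sigma_k(s)\ge\sigma_k(t)-2b,\qquad s\in F(t). \tag{7}$$

Consider the $20b$ letters of $H_{k+1}\setminus H_k$.

*Case (i):* at least $16b$ of them occur in $(t,t'']$. Then $F(t)$ has at least 16 elements, each satisfying (7).

*Case (ii):* more than $4b$ of them are absent from $(t,t'']$. The absent letters are smaller than the $b$ letters of $H_k$ that occur in $(t,t']$, so they are stale throughout $(t',t'']$. This interval contains some $s\in F(t)$, and by (7),

$$\sigma_{k+1}(s)\ge\sigma_k(s)+4b\ge\sigma_k(t)+2b .$$

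In both cases,

$$\sum_{s\in F(t)}2^{\sigma_{k+1}(s)/b}\ge4\cdot2^{\sigma_k(t)/b}.$$

Each $s$ belongs to at most two of the sets $F(t)$. Summation over $t\in C_k$ proves (6).

The elements of $C_p$ begin disjoint intervals of length at least $b$, so $|C_p|\le L/b$. Since $\sigma_p\le M/b$, we conclude that

$$2^p\le Z_p\le(L/b)\,2^{M/b^2}.\qquad\square$$

**Theorem 3.1.** Suppose that a program with $M$ registers decides within $T$ calls whether $D_f=\{0\}$, for every convex polynomial $f$ on $R^n$ and every ray oracle. Then $M\ge n^2/(40000\Lambda)$. In particular, the lower bound in (1) holds.

**Proof.** By Lemma 3.2, $T\ge n$, so $\lambda=\log_2(2T/n)\ge1$.

Suppose first that $n<440\lambda$, so that $\Lambda>n/440$. At a position $t$ with $u_t=n$, we have $w_t(i)\ge1$ for all $i<n$. By (5),

$$M\ge n-1\ge n^2/(880\Lambda).$$

Now suppose that $n\ge440\lambda$, so that $\Lambda=\lambda$. Put

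$$b=\lfloor n/(440\lambda)\rfloor,\qquad r=n/b\ge440\lambda,\qquad p=\lfloor(r-1)/22\rfloor .$$

By Lemmas 3.2–3.4,

$$\frac M{b^2}\ge p-\log_2\frac Tb\ge\frac r{22}-\frac1{22}-\lambda-\log_2r .$$

Here $1/22\le r/9680$, $\lambda\le r/440$, and $\log_2r\le r/50$. The right side is therefore at least $r/44$. Since $b\ge n/(880\lambda)$, we obtain

$$M\ge nb/44\ge n^2/(38720\lambda).\qquad\square$$

Two examples show how the argument adapts to neighboring settings.

**Example 3.1.** Suppose that $\nabla f(0)=0$ is known in advance. Then the least possible number of calls to a ray oracle is $n$, and with $n$ calls the least storage is exactly $\lfloor n^2/4\rfloor$.

The polynomials of Lemma 3.2 have $\nabla f(0)=0$, so $n$ calls are necessary. With $n$ calls, each level occurs once. The registers start at zero, so the proof of Lemma 3.3 gives $\sum_iw_n(i)=0$. Hence the levels appear in the order $1,\dots,n$. It follows that $\sum_iw_{n-k}(i)=k(n-k)$, and so $M\ge\lfloor n^2/4\rfloor$.

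Conversely, use blocks of size one and, after $k$ calls, store the $k(n-k)$ nontrivial entries of $P_ke_{k+1},\dots,P_ke_n$. The first of these vectors is $x_{k+1}$. One call gives $g_{k+1}$, and (2) and (3) give the update. This is essentially the elimination of Ref. 1, with one call per step.

**Example 3.2.** Consider the intersection $D$ of the cones of $m\ge n$ differentiable, faithfully convex functions $f_1,\dots,f_m$. Suppose that the oracle, given $d$, returns $\nabla f_k(0)$ and $\nabla f_k(d)$ for the first $k$ with $d\notin D_{f_k}$, and returns zeros if there is no such $k$. No step length is hidden here, and the least storage needed to find $D$ again satisfies (1).

For the upper bound, form $c(d)$ from the two vectors returned. Lemma 2.1 then holds with $D$ in place of $D_f$, and the algorithm applies.

For the lower bound, take $f_j(x)=(a_jx)^2$ for $j\le n$, and $f_j=0$ for $j>n$. The oracle now reports the first violated constraint of the system $f_j(x)\le0$. Every level $j$ must occur, since otherwise $f_j$ could be replaced by $0$ without changing the run. The reply at level $j$ is $(0,\,2(a_jd)a_j)$, which is algebraic over $K(d,a_j)$. So the proofs of Lemma 3.3 and Theorem 3.1 carry over.
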